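# A square-root law for the solution cost of proactive network flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *proactive problem* of Ales and Elloumi selects an optimal integer flow whose average distance to feasible flows of $K$ scenarios is smallest. They proved it NP-hard for min-cost flow with uncertain arc demands and for max-flow with uncertain capacities, under both the $\ell_1$ distance $d_{val}$ and the support distance $d_{struct}$. We determine how large an additive error this hardness forces. Let $n$ and $m$ be the numbers of nodes and arcs, and let $\mathrm{OPT}$ be the optimal average distance.

For all four problems and some constant $c>0$, it is NP-hard to guarantee an error of $c\sqrt{n\,\mathrm{OPT}}$. This holds on simple acyclic graphs, for every order of magnitude of $\mathrm{OPT}$ from $n$ to $n^2$. The same reduction excludes the errors $c\sqrt{nm}$ and, for every large enough fixed $K$, $cn\sqrt K$.

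We match these bounds by randomized algorithms with expected polynomial running time. For $d_{val}$ the error is $O(n+\sqrt{n\,\mathrm{OPT}})$, whatever the capacities and the numbers of arcs and scenarios. For both distances the error is $O(\min\{\sqrt{nm},\,n\sqrt K\})$. The first guarantee does not extend to $d_{struct}$: for min-cost flow, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge cn^{3/2}$.

*Keywords:* Solution robustness; Proactive problem; Network flows; Additive approximation; NP-hardness; Discrepancy.

## 1 Introduction

When a plan is operated repeatedly, every change made to it after a disruption has a cost. Ales and Elloumi [1, 2] measure this *solution cost* by a distance between the usual plan and the adapted one. Their proactive problem chooses, among the optimal plans, one that is cheapest to adapt on average. They show that it is NP-hard for two network flow problems.

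NP-hardness alone says little about how many avoidable changes a planner has to accept. In the reductions of [1] for $d_{val}$, the average solution costs of yes-instances and no-instances differ by at most $2$. We ask how far this gap can be widened.

For $d_{val}$, the answer is $\Theta(\sqrt{n\,\mathrm{OPT}})$ when $\mathrm{OPT}$ is of order between $n$ and $n^2$. In particular, a randomized algorithm finds a solution of cost $(1+\varepsilon)\mathrm{OPT}+O(n/\varepsilon)$ for every $\varepsilon\in(0,1]$, and it is NP-hard to improve the order of the term $n/\varepsilon$. In terms of the number of scenarios, the answer for both distances is $\Theta(n\sqrt K)$ for large fixed $K$.

Section 2 defines the problems, summarizes the results and reviews related work. Section 3 proves the lower bounds. Section 4 gives the matching algorithm for $d_{val}$, and Section 5 gives the algorithm for both distances.

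## 2 Proactive flows and additive errors

### 2.1 Proactive problems with two distances

Let $G=(V,A)$ be a loopless digraph with $n$ nodes and $m$ arcs. Parallel arcs are allowed. For $\pi\in\mathbb R^V$ and $a=(v,v')$, write $\nabla\pi_a=\pi_{v'}-\pi_v$. Let $M$ be the incidence matrix, so that $M^\top\pi=\nabla\pi$.

**Definition 2.1.** A *flow polytope* is a nonempty set
$$P=\{y\in\mathbb R^A:\ \ell\le y\le u,\ (My)_v=b_v\text{ for all }v\in V'\},$$
where $V'\subseteq V$ and the data $\ell\ge0$, $u$, $b$ are integer. We write $\operatorname{dist}(x,P)=\min_{y\in P}\|x-y\|_1$.

In the min-cost flow problem ($MCF$), $V'=V$ and a scenario changes the arc demands $\ell$. In the max-flow problem ($MF$), $V'=V\setminus\{s,t\}$, $\ell=0$, $b=0$, and a scenario changes the capacities $u$. As in [1], a scenario flow only has to be feasible.

We assume that the nominal problem and all scenarios are feasible. Let $P_i$ be the flow polytope of scenario $i\in\{1,\dots,K\}$. By complementary slackness, the optimal nominal flows also form a flow polytope $P_0$, which can be computed in polynomial time. The proactive problem is
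$$\mathrm{OPT}=\min\Big\{\sum_{i=1}^K w_i\,d(x,y^i):\ x\in P_0\cap\mathbb Z^A,\ y^i\in P_i\cap\mathbb Z^A\Big\}.$$
Throughout, the positive weights $w_i$ are normalized to sum to $1$.

**Definition 2.2** ([1])**.** The two distances have the form $d(x,y)=\sum_a|\varphi(x_a)-\varphi(y_a)|$ on nonnegative integer vectors, with $\varphi(t)=t$ for $d_{val}$ and $\varphi(t)=\min\{t,1\}$ for $d_{struct}$.

This gives four problems, $MCF^p_d$ and $MF^p_d$ for $d\in\{d_{val},d_{struct}\}$. The *error* of a feasible solution is its cost minus $\mathrm{OPT}$. Table 1 summarizes our results.

| Distance | Achievable error (randomized) | NP-hard error |
|---|---|---|
| $d_{val}$ | $O(n+\sqrt{n\,\mathrm{OPT}})$ (Section 4) | $c\sqrt{n\,\mathrm{OPT}}$ (Section 3.2) |
| both | $O(\sqrt{nm})$ (Section 5) | $c\sqrt{nm}$ (Section 3.2) |
| both | $O(n\sqrt K)$ (Section 5) | $cn\sqrt K$ for large fixed $K$ (Section 3.2) |
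| $d_{struct}$ | $O(n^{3/2})$ on simple graphs (Section 5) | $cn^{3/2}$ for $MCF$, even if $\mathrm{OPT}=0$ (Section 3.3) |

*Table 1: Additive approximability of the proactive flow problems.*

### 2.2 Duality and random signs

The letter $C$ denotes an absolute constant whose value may change from line to line.

We use the standard duality for convex cost flows [3]. Let each $f_a$ be convex and piecewise linear on $[\ell_a,u_a]$, with integer breakpoints. For any $y^\circ\in P$,
$$\min_{y\in P}\sum_a f_a(y_a)=\max_\pi\sum_a\ \min_{t\in[\ell_a,u_a]}\big(f_a(t)-\nabla\pi_a\,(t-y^\circ_a)\big),\tag{1}$$
where $\pi$ ranges over the potentials that vanish outside $V'$. An integer minimizer $y$ can be found in polynomial time. If all slopes are integer, the maximum is attained at an integer $\pi$.

A random vector $\delta$ is *$\sigma$-subgaussian* if $\mathbb E\,e^{\langle g,\delta\rangle}\le e^{\sigma^2\|g\|_2^2/2}$ for all $g$. Such a vector has mean zero. Independent uniform signs are $1$-subgaussian.

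**Lemma 2.1.** *Let $F\subseteq A$ and let $\delta\in\mathbb R^F$ be $\sigma$-subgaussian.*

*(i) For a set $\mathcal G$ of at most $N$ vectors of Euclidean norm at most $R$, $\ \mathbb E\max_{g\in\mathcal G}\langle g,\delta\rangle\le\sigma R\sqrt{2\ln N}$.*

*(ii) If each $s_a:\mathbb R\to[-1,1]$ is monotone, then $\ \mathbb E\sup_\pi\sum_{a\in F}\delta_a s_a(\nabla\pi_a)\le C\sigma\sqrt{n|F|}$.*

*Proof.* Part (i) is the usual maximal inequality.

For (ii), replace $(\delta_a,s_a)$ by $(-\delta_a,-s_a)$ where needed, so that every $s_a$ is nondecreasing. Since $s_a(\tau)=-1+\int_{-1}^1\mathbb 1_{s_a(\tau)>t}\,dt$, it suffices to bound $\mathbb E\sup_\pi\sum_{a\in F_\pi}\delta_a$ for a fixed $t$, where $F_\pi=\{a\in F:s_a(\nabla\pi_a)>t\}$.

The family $\{F_\pi\}$ shatters no cycle. Indeed, suppose that $F_\pi$ meets a cycle exactly in its forward arcs and $F_{\pi'}$ meets it exactly in its backward arcs. Then the signed sum of $\nabla(\pi-\pi')$ around the cycle is positive, which is impossible. The VC dimension is therefore less than $n$.

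By [17, Theorem 8.3.18], for $\epsilon\in(0,1)$ the indicator vectors of the family are covered by $(2/\epsilon)^{Cn}$ Euclidean balls of radius $\epsilon\sqrt{|F|}$. Dudley's inequality [17, Theorem 8.1.3] bounds the expectation by $C\sigma\sqrt{|F|}\int_0^1\sqrt{n\ln(2/\epsilon)}\,d\epsilon$. ∎

### 2.3 Literature review on approximating the solution cost

The results of [1, 2] concern exact solution. The closest work on approximation is on multistage matchings. Bampis et al. [5] show that minimizing matching cost plus transition cost is hard to approximate within a factor $n^{1-\varepsilon}$, already for two bipartite stages. Chimani et al. [9] give multiplicative guarantees for the intersection and the union of consecutive matchings. Dey et al. [11] study additive integrality gaps of two-stage packing programs with random data. We know of no earlier tight additive bound for proactive flows.

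Our reduction adapts an idea of Charikar, Newman and Nikolov [8]. They prove tight hardness for discrepancy by multiplying a hard linear system by a sign matrix. Here the rows of the sign matrix become scenarios.

Our algorithms use several known devices:

- rounding one binary digit at a time [14];
- choosing random directions on short cycles, as in graph sparsification [10];
- the Gram–Schmidt walk [6];
- sampling with shared exponential clocks [7];
- counting the fractional variables of a basic solution, as in bounds of Shapley–Folkman type [16].

For complete graphs, independent signs and $s_a=\operatorname{sgn}$, Lemma 2.1(ii) is de la Vega's bound for random tournaments [12]. The main new step is Lemma 4.1, which makes the error independent of $m$ and $K$ with no logarithmic loss.

## 3 Lower bounds for the max-flow and min-cost flow problems

We reduce from the following problem.

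> **3-Dimensional Matching**
>
> *Input:* A set of $N$ elements split into three classes of equal size, and a set $T$ of triples with one element in each class.
>
> *Output:* A largest matching, that is, a largest set of disjoint triples.

**Theorem 3.1** (Petrank [15])**.** *There are constants $B$ and $\eta>0$ such that, when every element lies in at most $B$ triples, it is NP-hard to distinguish instances with a perfect matching (yes-instances) from instances in which every matching misses at least $\eta N$ elements (no-instances).*

We may assume that $B\ge6$, that $N$ is large, and that every element $e$ lies in $\deg(e)\ge1$ triples. Then $N\le3|T|\le BN$.

### 3.1 A hard linear system and a list of signs

Given an instance $I_{3DM}$, let $\Gamma$ be the following bipartite graph. It has a left node for each triple and two right nodes $e^+,e^-$ for each element $e$. Each triple $\tau$ is joined to $e^+$ and $e^-$ for all $e\in\tau$. Thus $\Gamma$ is simple, has maximum degree at most $B$, and has at most $BN$ nodes on each side.

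Order each triple cyclically, and let $e'$ denote the successor of $e$. Put a binary variable $z$ on each edge of $\Gamma$, and consider three types of equations:

1. $z_{\tau e^+}+z_{\tau e^-}=1$ for each $\tau\in T$ and $e\in\tau$;
2. $z_{\tau e^+}+z_{\tau e'^-}=1$ for each $\tau\in T$ and $e\in\tau$;
3. $\sum_{\tau\ni e}z_{\tau e^+}=1$ and $\sum_{\tau\ni e}z_{\tau e^-}=\deg(e)-1$ for each element $e$.

Equations of types 1 and 2 belong to left nodes, and those of type 3 belong to right nodes. The equations of each type partition the variables, and their right-hand sides sum to $3|T|$.

Types 1 and 3 always have a common solution: choose one triple for each element. Type 2 is solved by setting $z_{\tau e^+}=1$ and $z_{\tau e^-}=0$ everywhere. The *residual* of an equation is its right-hand side minus its left-hand side. It lies in $\{-B,\dots,B\}$.

**Lemma 3.1.** *For a yes-instance, the whole system has a binary solution. For a no-instance, every binary vector violates at least $\gamma N$ equations, where $\gamma=\eta/(3B)$.*

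*Proof.* Given a perfect matching, set $z_{\tau e^+}=1-z_{\tau e^-}=1$ if $\tau$ belongs to it, and $z_{\tau e^+}=1-z_{\tau e^-}=0$ otherwise.

Conversely, fix a binary vector $z$. Call a triple *clean* if its six equations and the equations of its three nodes $e^+$ hold. In a clean triple the three variables $z_{\tau e^+}$ are equal, and the clean triples in which they equal $1$ form a matching. Every element missed by this matching lies in a triple that is not clean. One violated equation affects at most $B$ triples, hence at most $3B$ elements. ∎

Call a list $H$ of vectors in $\{-1,1\}^q$ *spreading* if it consists of opposite pairs $h,-h$ and
$$\frac1{|H|}\sum_{h\in H}|\langle h,r\rangle|\ge\frac{\|r\|_2}{16}\qquad\text{for all }r\in\{-B,\dots,B\}^q.$$

**Lemma 3.2.** *A spreading list of size $O(q^2)$ can be constructed in deterministic polynomial time. A list of size $O(q)$ that is spreading with probability at least $3/4$ can be sampled in polynomial time.*

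*Proof.* Let $h$ have 4-wise independent uniform coordinates. Then $\langle h,r\rangle$ has second moment $\|r\|_2^2$ and fourth moment at most $3\|r\|_2^4$. By the Paley–Zygmund inequality, $|\langle h,r\rangle|\ge\|r\|_2/2$ with probability at least $3/16$. For the first claim, take a 4-wise independent sample space of size $O(q^2)$ [4] and add the opposite vectors.

For the second claim, draw $R$ independent uniform vectors and add their opposites. By Hoeffding's inequality [13], for a fixed $r$, fewer than $R/8$ of the drawn vectors satisfy $|\langle h,r\rangle|\ge\|r\|_2/2$ with probability at most $e^{-R/128}$. A union bound over the $(2B+1)^q$ vectors $r$ shows that $R=O(q)$ suffices. ∎

### 3.2 Hardness of the four proactive problems

**Theorem 3.2.** *There are constants $c>0$ and $k_0$ with the following property. Let $k=k(n)$ be an integer function, computable in time polynomial in $n$, with $k_0\le k\le cn$ for large $n$. For each of the four proactive problems, given an instance and a number $Z$, it is NP-hard to distinguish*
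$$\mathrm{OPT}\le Z\qquad\text{from}\qquad\mathrm{OPT}\ge Z+cn\sqrt k.$$
*This holds on simple acyclic graphs with $m=\Theta(nk)$, $\mathrm{OPT}=\Theta(nk)$ and $K=O(k^2)$ scenarios of equal weight. One can take $K=O(k)$ if $k$ is constant, or if the reduction is allowed to be randomized with error probability $1/4$.*

*Proof.* We pack $k$ copies of the linear system into a network with $O(N)$ nodes. Each scenario tests, at every node on one side, the sum of a subset of the equations placed there.

**Construction of $I_{MF}$**

Create $p=3B^2N$ left *hubs*, $p$ right hubs, a source $s$ and a sink $t$. Then $n=2p+2$, and $k\le N$ provided that $c\le1/(7B^2)$.

Assign the nodes of $k$ disjoint copies of $\Gamma$, one at a time, to hubs on their own side. An edge whose two ends are assigned becomes a *middle arc* from a left hub to a right hub. When assigning a node, avoid:

- the hubs that already hold $k$ nodes (at most $BN$);
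- the hubs already joined to the hub of one of its neighbours (at most $B^2k$);
- the hubs of the nodes at distance two from it (at most $B^2$).

Fewer than $p$ hubs are excluded, so the assignment succeeds. The last two rules prevent parallel arcs.

Middle arcs have capacity $1$. Each hub also has an *outer arc*, from $s$ for a left hub and to $t$ for a right hub. Its capacity is the sum of the right-hand sides of the equations of one type at that hub. At a left hub, types 1 and 2 give the same sum.

On each side the outer capacities add up to $f=3k|T|$. A common solution of types 1 and 3 gives a flow of value $f$. Hence the optimal nominal flows are those that saturate all outer arcs.

Take a spreading list $H\subseteq\{-1,1\}^{3k}$. At each hub, number the at most $3k$ equations of each type. There is one scenario for each type and each $h\in H$. Its *tested* hubs are the left hubs for types 1 and 2, and the right hubs for type 3.

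At a tested hub $v$, select the equations of that type whose number $j$ satisfies $h_j=1$. Let $S_v$ be the set of arcs in these equations, and let $\beta_v$ be the sum of their right-hand sides. The scenario lowers the capacity of the outer arc of $v$ to $\beta_v$. It lowers to $0$ the capacity of the middle arcs at $v$ outside $S_v$.

Put $\beta=\sum_v\beta_v$. As $H$ consists of opposite pairs, the average of $\beta$ over the scenarios is $f/2$.

**Construction of $I_{MCF}$**

Add an outer arc $(s,t)$ of capacity $f$, and require exactly $f$ units to go from $s$ to $t$. Let $u$ be the nominal capacities, and substitute $x'=u-x$ on every arc.

The conservation equations keep their form, with new integer node demands that do not depend on the scenario. The nominal bounds remain $0\le x'\le u$. Scenario capacities $u^\xi\le u$ become arc demands $\ell^\xi=u-u^\xi$. Give cost $1$ to the arcs from $s$ to the hubs and cost $0$ to all other arcs. Then $x'$ is optimal exactly when $x$ sends all $f$ units through the hubs.

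The substitution preserves $d_{val}$. On the middle arcs it also preserves $d_{struct}$. We therefore argue with the original variables for both instances.

**Solving $I_{3DM}$ from the optimal solution cost**

Set $\alpha=2$ for $MF^p_{d_{val}}$, $\alpha=3$ for $MCF^p_{d_{val}}$, and $\alpha=0$ for the two problems with $d_{struct}$. Let $Z=(1+\alpha)f/2+n$.

For a yes-instance, let $x$ be given by a solution of the system in every copy. In each scenario, remove the units of flow whose middle arc has lost its capacity, and in $I_{MCF}$ send them on $(s,t)$. Each tested hub $v$ then carries exactly $\beta_v$ units, so the flow is feasible. The distance is $(1+\alpha)(f-\beta)$ for $d_{val}$ and at most $f-\beta+n$ for $d_{struct}$. Hence $\mathrm{OPT}\le Z$.

Now consider any instance, any optimal nominal integer flow $x$ and any scenario. Define
$$\Delta=\sum_{v\text{ tested}}\big(\beta_v-x(S_v)\big)^+.$$
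Let $y$ be an integer scenario flow that sends $f'\le\beta$ units through the hubs. Let $\kappa$ be the number of middle arcs used by both $x$ and $y$. Then $\kappa\le f'$ and $\kappa\le\sum_v\min\{\beta_v,x(S_v)\}=\beta-\Delta$.

The middle arcs contribute $f+f'-2\kappa\ge f-\beta+\Delta$ to the distance. The outer arcs contribute at least $\alpha(f-f')$. Therefore
$$d(x,y)\ge(1+\alpha)(f-\beta)+\Delta.\tag{2}$$

Let $r\in\mathbb Z^{3k}$ be the vector of residuals of the tested type at a hub $v$, padded with zeros. Its entries sum to zero, because $x$ saturates the outer arc of $v$. Thus $\beta_v-x(S_v)=\frac12\langle h,r\rangle$. If $r$ has $\nu\le3k$ nonzero entries, the average over $h\in H$ of the positive part of this number is at least
$$\frac{\|r\|_2}{64}\ge\frac{\sqrt\nu}{64}\ge\frac{\nu}{64\sqrt{3k}}.$$

For a no-instance, the numbers $\nu$ sum to at least $k\gamma N$ over all hubs and types, by Lemma 3.1. Averaging (2) over all scenarios gives
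$$\mathrm{OPT}\ge Z-n+\frac{\gamma N\sqrt k}{192\sqrt3}.$$
Since $n=\Theta(N)$, this is at least $Z+cn\sqrt k$ when $c$ is small enough and $k_0$ is large enough.

Finally, (2) gives $\mathrm{OPT}\ge f/2$ for every instance, and sending no scenario flow through the hubs gives $\mathrm{OPT}\le4f+n$. So $\mathrm{OPT}=\Theta(nk)$. There are $2f$ middle arcs and $3|H|$ scenarios, and Lemma 3.2 bounds $|H|$. For constant $k$, a spreading list of size $O(k)$ can be fixed in advance. ∎

**Corollary 3.1.** *There is a constant $c'>0$ such that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial algorithm for any of the four problems guarantees any of the following errors:*

1. *$c'\sqrt{n\,\mathrm{OPT}}$, $c'\sqrt{nm}$ or $c'n^{3/2}$;*
2. *$c'n\sqrt K$ on instances with at most $K$ scenarios, for any large enough fixed $K$;*
3. *$\varepsilon\,\mathrm{OPT}+c'n/\varepsilon$, for any small enough fixed $\varepsilon>0$.*

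*The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* An algorithm with error less than $cn\sqrt k$ distinguishes the two cases of Theorem 3.2. On those instances, $\sqrt{n\,\mathrm{OPT}}$ and $\sqrt{nm}$ are $\Theta(n\sqrt k)$. For $n^{3/2}$, take $k=\lfloor cn\rfloor$. For item 2, take $k$ proportional to $K$.

For item 3, write $\mathrm{OPT}\le C_1nk$ and take $k=\lfloor(c/(4C_1\varepsilon))^2\rfloor$. Then $\varepsilon\,\mathrm{OPT}\le cn\sqrt k/4$ and $n/\varepsilon=\Theta(n\sqrt k)$. ∎

### 3.3 Hardness at zero solution cost with distance $d_{struct}$

**Theorem 3.3.** *For some $c>0$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge cn^{3/2}$ in $MCF^p_{d_{struct}}$, even on simple acyclic graphs.*

*Proof.* Let $q=6|T|$ be the number of variables of the system in Section 3.1.

**Construction of $I_{MCF}$**

Take $q$ left nodes, $q$ right nodes indexed by the variables, and all arcs from left to right, with capacity $2$. Add outer arcs of capacity $3q^2$ from $s$ to each left node, from each right node to $t$, and from $s$ to $t$. All costs are zero, and $3q^2$ units go from $s$ to $t$. Thus $n=2q+2=\Theta(N)$.

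Suppose that the demands of the arcs leaving $s$ sum to $3q^2$, and likewise for the arcs entering $t$. Then all these demands are met with equality. Arc demands can therefore prescribe the row and column sums of the matrix in $\{0,1,2\}^{q\times q}$ formed by the flow on the other arcs. All prescribed sums will be positive, so every outer arc is always used.

The nominal row and column sums are all $q/2$. There is one scenario for each type and each $h$ in a spreading list $H\subseteq\{-1,1\}^q$, with equal weights. Number the equations of that type and select those with $h_j=1$. Let $W$ be the set of their variables and $\beta$ the sum of their right-hand sides.

Put $\beta_v=\beta$ for the first $q/2$ rows and $\beta_v=|W|-\beta$ for the other rows. In the scenario, row $v$ must sum to $q/2+\beta_v$. The columns in $W$ must sum to $q$, and the other columns to $q/2$.

**Solving $I_{3DM}$ from the optimal solution cost**

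Let $z$ solve the equations of one type. Let $x$ have its first $q/2$ rows equal to $z$ and its other rows equal to $1-z$. Then $x$ is a nominal solution, and doubling its columns in $W$ solves any scenario of that type. So all scenarios are feasible. For a yes-instance one vector $z$ serves all three types, and $\mathrm{OPT}=0$.

For a no-instance, let $x$ be any nominal solution and $\chi$ its support matrix. Let $g_j$ be the number of entries equal to $2$ in column $j$ of $x$, and let $g=\sum_jg_j$. Consider a scenario solution $y$ at distance $D$ from $x$, of which $D_j$ comes from column $j$. Let $\hat y$ be $\chi$ with the columns in $W$ doubled.

- For $j\in W$, column $j$ of $y-\hat y$ sums to $2g_j$, and its positive entries sum to at most $2D_j$. Hence $g_j\le D_j$, and the column has $\ell_1$ norm at most $4D_j$.
- For $j\notin W$, the column sums to $g_j$, and its negative entries sum to at least $-D_j$. Hence its norm is at most $g_j+2D_j$.

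So $\|y-\hat y\|_1\le4D+g$. Row $v$ of $y-\hat y$ sums to $\beta_v-\chi_v(W)$ plus the number of entries equal to $2$ in row $v$ of $x$. It follows that
$$\sum_v|\beta_v-\chi_v(W)|\le4D+2g.$$

Let $D'$ be the distance in the scenario given by $-h$. That scenario uses the complement of $W$, so $g\le D+D'$. Let $r^v$ be the residual vector, for the type considered, of $\chi_v$ if $v\le q/2$ and of $1-\chi_v$ otherwise. Adding the inequalities for $h$ and $-h$ gives
$$\sum_v|\langle h,r^v\rangle|\le8(D+D').$$

By Lemma 3.1, for each row the norms $\|r^v\|_2$ of the three types sum to at least $\sqrt{\gamma N}$. Averaging over the scenarios gives $\mathrm{OPT}\ge q\sqrt{\gamma N}/768=\Omega(n^{3/2})$. ∎

## 4 A matching upper bound with distance $d_{val}$

We round the linear relaxation one binary digit at a time. Each step moves some arcs up or down by the same amount. Section 4.1 chooses the directions, and Section 4.2 bounds their effect on the distance to an arbitrary flow polytope.

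### 4.1 Choosing the rounding directions

We use the Gram–Schmidt walk.

**Theorem 4.1** (Bansal, Dadush, Garg and Lovett [6])**.** *Given vectors $g_1,\dots,g_q$ of Euclidean norm at most $1$, a randomized polynomial algorithm finds signs $\delta\in\{-1,1\}^q$ such that $\sum_j\delta_jg_j$ is $\sqrt{40}$-subgaussian.*

The potentials in (1) will mostly be needed modulo $11$. Let $[t]\in\{-5,\dots,5\}$ be the residue of $t$ modulo $11$. Fix a set of arcs $O\subseteq A$. For $\theta\in\mathbb Z_{11}^V$ and $a\in O$, put $h_a(\theta)=\operatorname{sgn}[\nabla\theta_a]$.

Call $a$ *long* if $|[\nabla\theta_a]|\ge2$ and *short* otherwise. Let $\Lambda(\theta)$ be the number of long arcs in $O$. The next lemma controls $\langle\delta,h(\theta)\rangle$ by the number of long arcs, however many short arcs there are.

**Lemma 4.1.** *Let $\sigma=2\sqrt{40}$. One can sample in polynomial time a $\sigma$-subgaussian vector $\delta\in\{-1,1\}^O$ such that, for every $\lambda\in(0,1]$,*
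$$\mathbb E\max_{\theta\in\mathbb Z_{11}^V}\big(\langle\delta,h(\theta)\rangle-\lambda\Lambda(\theta)\big)\le\frac{Cn}{\lambda}.$$

*Proof.* Cycles, paths and degrees refer to the underlying undirected multigraph.

**Construction of $\delta$**

Let $O_1$ be the union of a maximal collection of arc-disjoint cycles of length at most $4$ in $O$. From the remaining arcs, repeatedly remove an arc that has an end of degree $1$. The removed arcs form a set $O_2$ with $|O_2|\le n$. The set $O_3$ of arcs that are left has no cycle of length at most $4$, and each node $v$ that it touches has degree $d_v\ge2$ in it.

Choose the signs independently on the three parts.

- On each cycle of $O_1$, take its signed incidence vector times an independent uniform sign. This vector is $2$-subgaussian.
- On $O_2$, take independent uniform signs.
- On $O_3$, apply Theorem 4.1 to the vectors $\frac12(\mathbf e_a,M\mathbf e_a)$, where $\mathbf e_a$ is the unit vector of arc $a$. For the resulting signs $\delta^3$, the vector $(\delta^3,M\delta^3)$ is $\sigma$-subgaussian.

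Hence $\delta$ is $\sigma$-subgaussian and $\mathbb E\|M\delta^3\|_1\le\sigma n$.

**Random representatives**

The following device is used only in the analysis. For a path $v,v',v''$ in $O_3$, put
$$\mu_v(v'')=\frac1{d_v(d_{v'}-1)}.$$
Such a path is determined by its two ends, so $\mu_v$ is a probability distribution on nodes.

Give every node $z$ an independent exponential variable $T_z$ of mean $1$, independent of $\delta$. Let the *representative* $\rho(v)$ minimize $T_z/\mu_v(z)$ over the support of $\mu_v$. Then $\rho(v)$ has law $\mu_v$. The minimum is exponential of mean $1$ and independent of $\rho(v)$, so $\mathbb E\sqrt{T_{\rho(v)}}\le\sum_z\mu_v(z)^{3/2}$. It follows that
$$\sum_vd_v\,\mathbb E\sqrt{T_{\rho(v)}}\ \le\ \sum_v\sum_{v'\sim v}\frac1{\sqrt{d_v(d_{v'}-1)}}\ \le\ \frac1{\sqrt2}\sum_v\sum_{v'\sim v}\Big(\frac1{d_v}+\frac1{d_{v'}}\Big)\ \le\ \sqrt2\,n.\tag{3}$$
We write $\mathbb E_T$ for the expectation over the variables $T_z$.

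**Decomposition of $h(\theta)$**

Fix $\theta$. For the nodes of $O_3$ and its arcs $a=(v,v')$, define
$$r_v=[\theta_v-\theta_{\rho(v)}],\qquad g_a(\theta)=[\theta_{\rho(v')}-\theta_{\rho(v)}],\qquad e_a=h_a(\theta)-\nabla r_a-g_a(\theta).$$
We always have $|e_a|\le16$.

Call $v$ *good* if both arcs of the two-arc path from $v$ to $\rho(v)$ are short. In that case $|r_v|\le2$. If $a$ is short and both its ends are good, then $h_a(\theta)-\nabla r_a$ lies in $\{-5,\dots,5\}$ and is congruent to $g_a(\theta)$ modulo $11$. Hence $e_a=0$.

Let $\Lambda_3$ be the number of long arcs in $O_3$, and weight each node $v$ by $d_v$. The weighted probabilities that the first arc of its path is long sum to $2\Lambda_3$. The same holds for the second arc. So the expected number of arcs with $e_a\ne0$ is at most $5\Lambda_3$. By Jensen's inequality, $\|\mathbb E_T\,e\|_2^2\le1280\Lambda_3$.

On a cycle of $O_1$ with no long arc, the signed sum of $h(\theta)$ is a multiple of $11$ of absolute value at most $4$. It is therefore zero.

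Define $\bar e(\theta)$ to equal $h(\theta)$ on the cycles of $O_1$ that contain a long arc, $\mathbb E_T\,e$ on $O_3$, and zero elsewhere. This vector does not depend on $\delta$, and $\|\bar e(\theta)\|_2^2\le1280\Lambda(\theta)$. Since $\langle\delta^3,\nabla r\rangle=\langle M\delta^3,r\rangle$, we obtain
$$\langle\delta,h(\theta)\rangle\le\langle\delta,\bar e(\theta)\rangle+n+5\|M\delta^3\|_1+\mathbb E_T\langle\delta^3,g(\theta)\rangle.\tag{4}$$

**Bounding the terms of (4)**

Let $\zeta=\lambda/(640\sigma^2)$. As $\delta$ is $\sigma$-subgaussian, every $\theta$ satisfies
$$\mathbb E\exp\big(\zeta\langle\delta,\bar e(\theta)\rangle-\zeta\lambda\Lambda(\theta)\big)\le1.$$
Summing over the $11^n$ values of $\theta$ and applying Jensen's inequality gives
$$\mathbb E\max_\theta\big(\langle\delta,\bar e(\theta)\rangle-\lambda\Lambda(\theta)\big)\le\frac{n\ln11}{\zeta}\le\frac{Cn}\lambda.$$

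The two middle terms of (4) have expectation $O(n)$. It remains to show that $\mathbb E\max_\theta\langle\delta^3,g(\theta)\rangle=O(n)$, where the expectation is over both $T$ and $\delta$.

For $a=(v,v')\in O_3$, put $T_a=\max\{T_{\rho(v)},T_{\rho(v')}\}$. Let $A_0=\{a:T_a>1/2\}$ and $V_0=V$. For $j\ge1$, let
$$A_j=\{a:2^{-j-1}<T_a\le2^{-j}\},\qquad V_j=\{z:T_z\le2^{-j}\}.$$
We have $\mathbb E|V_j|\le2^{-j}n$. By (3), $\mathbb E\sum_a\sqrt{T_a}\le\sqrt2\,n$, so $\mathbb E|A_j|\le2^{j/2+1}n$.

Given $T$, the restriction of $g(\theta)$ to $A_j$ depends only on the values of $\theta$ on $V_j$. It thus takes at most $11^{|V_j|}$ values, each of norm at most $5\sqrt{|A_j|}$. Lemma 2.1(i) and the Cauchy–Schwarz inequality give
$$\mathbb E\max_\theta\langle\delta^3,g(\theta)\rangle\le C\sum_{j\ge0}\sqrt{\mathbb E|A_j|\;\mathbb E|V_j|}\le Cn\sum_{j\ge0}2^{-j/4}=O(n).\qquad∎$$

### 4.2 Rounding the linear relaxation

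**Lemma 4.2.** *Let $x\in\mathbb Z^A$, and let $O$ be the set of arcs on which $x$ is odd. Sample $\delta$ by Lemma 4.1 and extend it by zero. For every flow polytope $P$ whose bounds $\ell$ and $u$ are even,*
$$\mathbb E\operatorname{dist}(x+\delta,P)\le D+C\big(n+\sqrt{nD}\big),\qquad\text{where }D=\operatorname{dist}(x,P).$$

*Proof.* Let $y\in P$ be an integer point with $\|x-y\|_1=D$. Put $F=\{a\in O:x_a\ne y_a\}$, so that $|F|\le D$. Define
$$\psi_a(\xi,\tau)=\min_{t\in[\ell_a,u_a]}\big(|\xi-t|-\tau(t-y_a)\big).$$
By (1), $\operatorname{dist}(x+\delta,P)=\sum_a\psi_a(x_a+\delta_a,\nabla\pi_a)$ for some integer potential $\pi$. Let $\theta$ be $\pi$ modulo $11$. We bound each term, writing $\tau=\nabla\pi_a$.

*Case $a\notin O$.* Taking $t=y_a$ bounds the term by $|x_a-y_a|$.

*Case $a\in F$.* As $x_a$ is odd, neither bound lies in the interior of $[x_a-1,x_a+1]$. On this interval $\psi_a(\cdot,\tau)$ is affine. Its slope $s_a(\tau)$ is $-1$ if $x_a<\ell_a$, is $1$ if $x_a>u_a$, and is $-\operatorname{sgn}\tau$ otherwise. The term is therefore at most $|x_a-y_a|+\delta_as_a(\tau)$.

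*Case $a\in O\setminus F$.* Here $x_a=y_a$ is odd, so both $x_a+\delta_a$ and $x_a-\delta_a$ lie within the bounds. These two values of $t$ bound the term by
$$\min\{-\delta_a\tau,\ 2+\delta_a\tau\}=-\delta_a\operatorname{sgn}\tau-(|\tau|-1)^+\le-\delta_ah_a(\theta)-\mathbb 1_{a\text{ long}}.$$
The inequality is immediate for $|\tau|\le5$. For $|\tau|\ge6$, its left side is at most $-4$.

For $\lambda\in(0,1]$, the number of long arcs in $O\setminus F$ is at least $\lambda(\Lambda(\theta)-D)$. Summing the three cases gives
$$\operatorname{dist}(x+\delta,P)\le D+\lambda D+\sum_{a\in F}\delta_as_a(\nabla\pi_a)+\sum_{a\in F}\delta_ah_a(\theta)+\big(-\langle\delta,h(\theta)\rangle-\lambda\Lambda(\theta)\big).$$

Maximize the last three terms separately. The set $F$ does not depend on $\delta$, so the two sums contribute at most $C\sqrt{nD}$ in expectation, by parts (ii) and (i) of Lemma 2.1. Since $h(-\theta)=-h(\theta)$ and $\Lambda(-\theta)=\Lambda(\theta)$, the last term contributes at most $Cn/\lambda$ by Lemma 4.1. Take $\lambda=1$ if $D\le n$ and $\lambda=\sqrt{n/D}$ otherwise. ∎

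Repeating this step gives a rounding procedure that does not look at the scenarios.

**Theorem 4.2.** *Given $G$ and $\bar x\in\mathbb Q^A$, one can sample in polynomial time a vector $X\in\mathbb Z^A$ such that every flow polytope $P$ on $G$ satisfies*
$$\sqrt{\mathbb E\operatorname{dist}(X,P)}\le\sqrt{\operatorname{dist}(\bar x,P)}+C\sqrt n.$$

*Proof.* Let $J=\lceil\log_2(m+1)\rceil$, and round $\bar x$ down to a vector $x^J\in2^{-J}\mathbb Z^A$. This changes each distance by at most $1$.

For $j=J,\dots,1$, apply Lemma 4.2 to $2^jx^j$ and set $x^{j-1}=x^j+2^{-j}\delta$. Then $x^{j-1}\in2^{-(j-1)}\mathbb Z^A$. Return $X=x^0$.

Put $D_j=\mathbb E\operatorname{dist}(x^j,P)$. The polytope $2^jP$ has even bounds. By Lemma 4.2 with $C\ge1$ and the concavity of the square root,
$$D_{j-1}\le D_j+C\Big(2^{-j}n+\sqrt{2^{-j}nD_j}\Big)\le\Big(\sqrt{D_j}+C\sqrt{2^{-j}n}\Big)^2.$$
Take square roots and sum the geometric series. ∎

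**Theorem 4.3.** *For $MCF^p_{d_{val}}$ and $MF^p_{d_{val}}$, a randomized algorithm with expected polynomial running time always returns a feasible solution of cost at most*
$$\mathrm{OPT}+C\big(n+\sqrt{n\,\mathrm{OPT}}\big).$$
*This is at most $(1+\varepsilon)\mathrm{OPT}+O(n/\varepsilon)$ for every $\varepsilon\in(0,1]$.*

*Proof.* Solve the linear relaxation. It gives $\bar x\in P_0$ with value $L=\sum_iw_i\operatorname{dist}(\bar x,P_i)\le\mathrm{OPT}$. Sample $X$ by Theorem 4.2. For $i=0,\dots,K$, compute an integer point $y^i\in P_i$ nearest to $X$, and use $y^0$ as the nominal flow.

By the triangle inequality, the cost is at most $\operatorname{dist}(X,P_0)+\sum_iw_i\operatorname{dist}(X,P_i)$. By Theorem 4.2 and concavity, its expectation is at most $L+C(n+\sqrt{nL})$.

The cost is never below $L$. By Markov's inequality, it is at most $L+2C(n+\sqrt{nL})$ with probability at least $1/2$. Repeat until this happens. The last claim follows from the inequality of arithmetic and geometric means. ∎

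## 5 A matching upper bound with both distances

By Theorem 3.3, Theorem 4.3 cannot hold for $MCF^p_{d_{struct}}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bounds in terms of $m$ and $K$, however, are attained for both distances.

**Theorem 5.1.** *For each of the four proactive problems, a randomized algorithm with expected polynomial running time always returns a feasible solution of cost at most*
$$\mathrm{OPT}+C\min\{\sqrt{nm},\ n\sqrt K\}.$$

*Proof.* Write $\omega(\xi,t)=|\varphi(\xi)-\varphi(t)|$. A *relaxed solution* gives, for each arc $a$, a random integer $X_a$ within the bounds of $P_0$. For each scenario $i$ it also gives a random integer $Y_a^i$ within the bounds of $P_i$, jointly distributed with $X_a$. We require $\mathbb EX\in P_0$ and $\mathbb EY^i\in P_i$. The value is
$$L=\sum_iw_iL_i,\qquad L_i=\sum_a\mathbb E\,\omega(X_a,Y_a^i).$$

**Construction of a relaxed solution**

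We first find a relaxed solution with $L\le\mathrm{OPT}$ in which each variable takes at most three values and each $\varphi(X_a)$ stays in an interval of length $1$.

For $d_{val}$, take an optimal solution $(\bar x,\bar y^i)$ of the linear relaxation. Put $X_a=\lfloor\bar x_a+U\rfloor$ and $Y_a^i=\lfloor\bar y_a^i+U\rfloor$, with $U$ uniform on $[0,1)$. Then $\mathbb E|X_a-Y_a^i|=|\bar x_a-\bar y_a^i|$.

For $d_{struct}$, every integer in an interval $[\ell,u]$ is the mean of a random variable that has the same value of $\varphi$ and is supported on $\{\ell,\ell+1,u\}\cap[\ell,u]$. So the best relaxed solution with these supports has value at most $\mathrm{OPT}$. It is found by a linear program over the laws of the pairs $(X_a,Y_a^i)$.

Next fix the conditional laws of the $Y_a^i$ given $X_a$, and optimize over the laws of the $X_a$ within their current supports. This linear program has $m$ normalization equations and at most $(K+1)n$ conservation equations. In a basic optimal solution, at most $q=\min\{m,(K+1)n\}$ of the variables $X_a$ are nonconstant.

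**Rounding the relaxed solution**

Sample the $X_a$ independently. Treat the nominal problem as scenario $0$, with $Y^0=X$ and $L_0=0$.

Fix $i\in\{0,\dots,K\}$. Let $f_a$ be the lower convex envelope of $\omega(X_a,\cdot)$ on the integers within the bounds of $P_i$, and let $R_i=\min_{y\in P_i}\sum_af_a(y_a)$.

Take a minimizer, restrict each coordinate to a linear piece of $f_a$ containing it, and compute an optimal vertex $y^i$ of the resulting flow polytope. This vertex is integer, and at most $\min\{m,n\}$ of its coordinates lie strictly inside their pieces. The envelope is exact at the ends of its pieces and is at most $1$ too small at the other integers. Hence
$$d(X,y^i)\le R_i+\min\{m,n\}.\tag{5}$$

By (1), $R_i=\max_\pi\sum_a\psi_a(X_a,\nabla\pi_a)$, where now
$$\psi_a(\xi,\tau)=\min_t\big(\omega(\xi,t)-\tau(t-\mathbb EY_a^i)\big)$$
and $t$ ranges over the integers within the bounds. Taking $t=Y_a^i$ shows that $\sum_a\mathbb E\,\psi_a(X_a,\nabla\pi_a)\le L_i$ for each fixed $\pi$. Let $X'$ be an independent copy of $X$, and let $\delta_a$ be independent uniform signs. Symmetrization gives
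$$\mathbb ER_i\le L_i+\mathbb E\sup_\pi\sum_a\delta_a\big(\psi_a(X_a,\nabla\pi_a)-\psi_a(X'_a,\nabla\pi_a)\big).\tag{6}$$

Only the at most $q$ nonconstant arcs contribute to this sum. Each difference lies in $[-1,1]$, because $|\varphi(X_a)-\varphi(X'_a)|\le1$.

Each difference is also monotone in $\nabla\pi_a$. To see this, let $\xi<\xi'$ and $\tau<\tau'$, and let $t_1$ and $t_2$ attain $\psi_a(\xi',\tau)$ and $\psi_a(\xi,\tau')$. Using $\max\{t_1,t_2\}$ for $(\xi',\tau')$ and $\min\{t_1,t_2\}$ for $(\xi,\tau)$ gives
$$\psi_a(\xi',\tau')+\psi_a(\xi,\tau)\le\psi_a(\xi',\tau)+\psi_a(\xi,\tau').$$
If $t_1>t_2$, this follows from $(\tau'-\tau)(t_1-t_2)\ge0$. Otherwise it follows from $\omega(\xi,t_1)+\omega(\xi',t_2)\le\omega(\xi',t_1)+\omega(\xi,t_2)$, which holds because $\varphi$ is nondecreasing.

Lemma 2.1(ii), applied conditionally on $X$ and $X'$, bounds the last term of (6) by $C\sqrt{nq}$. As $\min\{m,n\}\le\sqrt{nq}$, inequality (5) gives $\mathbb E\,d(X,y^i)\le L_i+C\sqrt{nq}$.

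Use $y^0$ as the nominal flow. Since $d(y^0,y^i)\le d(X,y^0)+d(X,y^i)$, the expected cost is at most $L+C\sqrt{nq}$. The cost is never below $L$, so we conclude by repetition as in Theorem 4.3. ∎

## Conclusion

The hardness results of Ales and Elloumi can be strengthened to an additive gap of order $\sqrt{n\,\mathrm{OPT}}$, for $\mathrm{OPT}$ of order between $n$ and $n^2$. For $d_{val}$, a gap of larger order is impossible in this range unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, the best error for both distances is $\Theta(n\sqrt K)$ for large fixed $K$, and $\Theta(n^{3/2})$ on simple graphs with arbitrarily many scenarios.

Three questions remain open. We do not know whether the algorithms can be derandomized without losing a logarithmic factor. Theorem 3.3 is proved only for min-cost flow. Finally, Lemma 4.1 uses the cycle structure of a graph, and it would be interesting to know whether Theorem 4.3 holds for all totally unimodular systems with $n$ rows.

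## References

[1] Z. Ales and S. Elloumi. A solution robustness approach applied to network optimization problems. arXiv:2110.11647, 2021.

[2] Z. Ales and S. Elloumi. Minimizing recovery cost of network optimization problems. *Networks*, 2023.

[3] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[4] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7, 1986.

[5] E. Bampis, B. Escoffier, M. Lampis and V. Th. Paschos. Multistage matchings. *SWAT*, 2018.

[6] N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018. arXiv:1708.01079, Theorem 1.3.

[7] N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

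[8] M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

[9] M. Chimani, N. Troost and T. Wiedera. Approximating multistage matching problems. arXiv:2002.06887, 2020.

[10] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.

[11] S. S. Dey, M. Molinaro and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.

[12] W. Fernandez de la Vega. On the maximum cardinality of a consistent set of arcs in a random tournament. *Journal of Combinatorial Theory, Series B* 35, 1983.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[14] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7, 1986.

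[15] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.

[16] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications* 64, 2016.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.
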